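# Weakened differentiability and Fréchet differentiability along subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a real function on a Banach space $X$ weakened differentiable at $x$ if Ginchev's weakened derivative $f^w(x,\cdot)$ is a continuous linear functional. In finite dimensions this is Fréchet differentiability. For every $X$ we characterize the bounded sets of directions on which weakened differentiability forces the difference quotients to converge uniformly. If $X$ is $\ell^\infty(\Gamma)$, or $L^\infty(\mu)$ with $\mu$ $\sigma$-finite, these are exactly the weakly precompact sets. On such a space every weakened differentiable function is therefore Fréchet differentiable along each closed subspace not containing $\ell^1$, and no other closed subspace has this property. The function need not be convex, continuous or measurable. The proof rests on an automatic continuity theorem and on a version of the theorems of Phillips and Grothendieck for subadditive functions. The conclusion fails in a certain Grothendieck ideal of $\ell^\infty$, although it holds there for continuous convex functions.

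*Key words:* weakened subdifferential, Fréchet differentiability, limited sets, automatic continuity.

*2020 Mathematics Subject Classification:* 49J52, 46G05, 46B20.

## 1 Introduction

Throughout, $X$ is a real Banach space with dual $X^*$, open unit ball $B$ and closed unit ball $\bar B$. We consider functions $f:X\to\overline{\mathbb R}=\mathbb R\cup\{+\infty\}$ at points $x\in\operatorname{int}\operatorname{dom}f$. We write $\Delta f(y,v,t)=f(y+tv)-f(y)$ and $a_+=\max(a,0)$.

Ginchev [11] modified the Clarke derivative by keeping the base point within a distance of order $t$ from $x$. His weakened derivative is

$$f^w(x,v)=\lim_{k\to\infty}\ \limsup_{t\downarrow0}\ \sup_{y\in x+ktB}\frac1t\Delta f(y,v,t).\tag{1}$$

With it he associates

$$\partial^wf(x)=\{\zeta\in X^*\mid \zeta\le f^w(x,\cdot)\},\qquad L^*f^w(x)=\sup_{v\in B}f^w(x,v).$$

If $L^*f^w(x)<\infty$, then $f^w(x,\cdot)$ is the support function of $\partial^wf(x)$, and $L^*f^w(x)$ is the supremum of the norms of the elements of $\partial^wf(x)$ [11, Proposition 3].

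We call $f$ *weakened differentiable* at $x$ if $L^*f^w(x)<\infty$ and $\partial^wf(x)$ is a singleton $\{\zeta\}$. Equivalently, $f^w(x,\cdot)=\zeta\in X^*$. For Lipschitz functions this means Gâteaux differentiability at a regular point in the sense of Lindenstrauss and Preiss [17].

The finiteness condition is not written in the definition in [11], but it is used in the proof of Theorem 2 there. It is automatic if $f$ is Lipschitz near $x$ or if $\dim X<\infty$. In general it is needed: if $\ell$ is a discontinuous linear functional, then $\partial^w|\ell|(0)=\{0\}$, while $|\ell|$ is not Gâteaux differentiable at $0$.

Let $V\subset X$ be bounded. We say that $f$ is *$V$-differentiable* at $x$ if it has a Gâteaux differential $\zeta$ there and

$$\lim_{t\downarrow0}\ \sup_{v\in V}\Big|\frac1t\Delta f(x,v,t)-\langle\zeta,v\rangle\Big|=0.$$

When $V$ is the unit ball of a subspace $Y$, this is *Fréchet differentiability along $Y$*.

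Ginchev proved that weakened and Fréchet differentiability coincide in finite dimensions. In general spaces he showed that a weakened differentiable Lipschitz function is $V$-differentiable for compact $V$, but not necessarily for $V=B$. We ask what happens in between.

*For which sets $V$ is every weakened differentiable function $V$-differentiable? In particular, along which subspaces is it necessarily Fréchet differentiable?*

For Gâteaux differentiability, questions of this kind are well understood. Recall that $V$ is *limited* if every weak\* null sequence in $X^*$ converges uniformly on $V$. It is *weakly precompact* if every sequence in $V$ has a weakly Cauchy subsequence.

**Theorem 1** (Bachir [2]; Bachir, Flores, Tapia-García [3]). *Let $T:Y\to X$ be a bounded linear operator between Banach spaces. Consider the implication: if $f$ is Gâteaux differentiable at $Ty$, then $f\circ T$ is Fréchet differentiable at $y$.*

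*a) It holds for all $y$ and all Lipschitz $f$ if and only if $T$ is compact.*

*b) It holds for all $y$ and all continuous convex $f$ if and only if $T$ maps the unit ball onto a limited set.*

This line of work goes back to Borwein and Fabian [5] and to Borwein, Fabian and Vanderwerff [6]. By Grothendieck's theorems [12], every weakly precompact subset of $\ell^\infty$ is limited. Thus Gâteaux differentiability of a continuous convex function on $\ell^\infty$ is uniform on many noncompact sets. The argument uses the weak\* convergence of subgradients at nearby points, which weakened differentiability does not provide. The next example shows that the surrounding space matters in our question too.

**Example 1.** *The function $f(y)=\sup_n(|y_n|-1/n)_+$ on $\ell^2$ is weakened differentiable at $0$ but not Fréchet differentiable there. If $\ell^2$ is embedded isometrically in $\ell^\infty$, then no extension of $f$ to $\ell^\infty$ is weakened differentiable at $0$.*

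The first assertion is an instance of construction (5) below, and the second follows from Theorem 6.

In Section 2 we show that the condition $L^*f^w(x)<\infty$ makes an arbitrary function pointwise Lipschitz at $x$. In Section 3 we answer the question in every Banach space, in terms of subadditive functions. Sections 4 and 5 contain the main result: in injective spaces such as $\ell^\infty$, the sets in question are exactly the weakly precompact ones. For these spaces Theorem 1 b) thus extends from convex functions to all weakened differentiable functions. We also obtain a sharp estimate when $\partial^wf(x)$ is not a singleton. Section 6 shows that the extension is false in general, even in a Grothendieck space with the Dunford–Pettis property.

## 2 Automatic continuity

In the proofs we assume that $x=0$ and $f(0)=0$. All statements are local, so we may also assume that $f$ is finite. Put

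$$f_t(u)=\frac{f(tu)}t,\qquad \sigma_t(v,k)=\sup_{\|u\|\le k}|f_t(u+v)-f_t(u)|.$$

Suppose that $L=L^*f^w(0)<\infty$. The upper limit in (1) is nondecreasing in $k$, and $f^w(0,\cdot)$ is positively homogeneous. Using both $v$ and $-v$, we get

$$\limsup_{t\downarrow0}\sigma_t(v,k)\le L\|v\|\qquad(v\in X,\ k>0).\tag{2}$$

Conversely, if $\sigma_t(v,k)\to0$ for all $v$ and $k$, then $f$ is weakened differentiable at $0$ with differential $0$.

**Theorem 2.** *Let $f:X\to\overline{\mathbb R}$ be any function with $L^*f^w(x)<\infty$. Then there is a constant $M$ such that $|f(y)-f(x)|\le M\|y-x\|$ for all $y$ near $x$.*

*Proof.* By (2), the sets

$$A_n=\{v\in B\mid \sigma_t(v,2)\le L+1\ \text{ for all }0<t\le1/n\}$$

cover $B$. Baire's theorem gives $n$, $a_0\in A_n$ and $0<\rho\le1$ such that the closure of $D=A_n-a_0$ contains $\rho\bar B$. Let $d\in D$ and $\|u\|\le1$. Comparing both $f_t(u+d)$ and $f_t(u)$ with $f_t(u-a_0)$, we obtain

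$$\sigma_t(d,1)\le2(L+1)\qquad(d\in D,\ 0<t\le1/n).\tag{3}$$

Since $f$ is arbitrary, we cannot pass to the closure in (3). Instead we make many short steps, alternately in a given direction and in a nearly opposite direction controlled by (3).

Fix $v$ with $\|v\|=\rho$ and fix $0<t\le1/n$. By (2), there is a positive integer $m$ such that $s=t/m$ satisfies $\sigma_s(v,1)\le L+1$. Next choose $d\in D$ so that $e=v-d$ has norm at most $1/m$. For $0\le j<m$ the points $je$ and $(j+1)e$ lie in $\bar B$, and $je+v=(j+1)e+d$. Hence

$$|f_s((j+1)e)-f_s(je)|\le\sigma_s(v,1)+\sigma_s(d,1)\le3(L+1).$$

Summing over $j$ gives $|f_t(e)|=\frac1m|f_s(me)|\le3(L+1)$. Therefore

$$|f_t(v)|\le|f_t(e)|+\sigma_t(d,1)\le5(L+1).$$

Thus $|f(y)|\le5(L+1)\|y\|/\rho$ whenever $\|y\|\le\rho/n$. $\square$

The constant $M$ cannot be bounded in terms of $L$, as the multiples of the function in Example 1 show. Completeness of $X$ is also needed.

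**Example 2.** *On the space of finitely supported sequences with the supremum norm, $f(y)=\sup_n(n|y_n|-1)_+$ satisfies $f^w(0,\cdot)=0$ and is discontinuous at $0$.*

Indeed, $\sigma_t(v,k)=0$ for small $t$, because the finitely many terms affected by $v$ vanish near $0$. On the other hand, $f(2e_n/n)=1$ for the unit vectors $e_n$.

## 3 Subadditive majorants

Let $\mathcal S_M(X)$ be the set of functions $p:X\to\mathbb R$ such that

$$p(u+v)\le p(u)+p(v),\qquad 0\le p(v)\le M\|v\|\qquad(u,v\in X).$$

These functions are Lipschitz with constant $M$. They need not be homogeneous or convex.

**Proposition 1.** *Let $L=L^*f^w(x)<\infty$. There are $M,t_0>0$ and functions $p_t\in\mathcal S_M(X)$, $0<t\le t_0$, such that*

*a) $\limsup_{t\downarrow0}p_t(v)\le L\|v\|$ for every $v\in X$;*

*b) $\frac1t|\Delta f(x,v,t)|\le p_t(v)$ for all $v\in\bar B$ and $0<t\le t_0$.*

*Proof.* By Theorem 2, choose $M\ge1$ and $t_0$ such that $|f_t(u)|\le M\|u\|$ for $\|u\|\le2$ and $0<t\le t_0$. For $j=1,2,\dots$ put $k_j=2+(M+1)j^2$ and

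$$W_j^t=\{w\in X\mid \|w\|\le j,\ \ \sigma_t(w,k_j)\le L\|w\|+1/j\}.$$

Let $p_t(v)$ be the infimum of

$$M\|u\|+\sum_{i=1}^m\Big(L\|w_i\|+\frac1{j_i}\Big)\tag{4}$$

over all representations $v=u+w_1+\dots+w_m$ with $m\ge0$ and $w_i\in W^t_{j_i}$. Representations can be added, and $m=0$ is allowed. Hence $p_t\in\mathcal S_M(X)$.

a) If $j\ge\|v\|$, then by (2) we have $v\in W_j^t$ for all small $t$. For these $t$ we get $p_t(v)\le L\|v\|+1/j$.

b) Since $p_t(v)\le M$, it suffices to consider representations for which (4) is at most $M+1$. Then $\|u\|\le2$. Order the terms so that $j_1\le\dots\le j_m$. For each $i$ we have $i/j_i\le M+1$, and so

$$\|u+w_1+\dots+w_{i-1}\|\le2+ij_i\le k_{j_i}.$$

Consequently $|f_t(v)|\le|f_t(u)|+\sum_i\sigma_t(w_i,k_{j_i})$, and this is at most (4). $\square$

Call a bounded set $V\subset X$ *subadditively limited* if, for every $M$, every pointwise null sequence in $\mathcal S_M(X)$ converges uniformly on $V$. Relatively compact sets are subadditively limited, by equicontinuity. Subadditively limited sets are limited, as one sees by taking $p_n=|\xi_n|$ with $(\xi_n)$ weak\* null.

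**Theorem 3.** *For a bounded set $V\subset X$ the following are equivalent.*

*a) Every function that is weakened differentiable at a point is $V$-differentiable there.*

*b) The same holds for every Lipschitz function.*

*c) $V$ is subadditively limited.*

*Proof.* The three conditions are unchanged when $V$ is multiplied by a positive number, so let $V\subset\bar B$. Clearly a) implies b).

Assume c), and let $f$ have weakened differential $\zeta$ at $x$. Apply Proposition 1 to $f-\zeta$, for which $L=0$. If $t_n\downarrow0$, then $p_{t_n}\to0$ pointwise, hence uniformly on $V$. This proves a).

Suppose that c) fails. Then there are $c>0$, points $v_n\in V$ and a pointwise null sequence $p_n\in\mathcal S_M(X)$ with $p_n(v_n)\ge2c$. The function

$$f(y)=\sup_n\frac1n\big(p_n(ny)-c\big)_+\tag{5}$$

is Lipschitz, $f(0)=0$, and $f_{1/n}(v_n)\ge c$. To disprove b) it remains to show that $f^w(0,\cdot)=0$.

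Fix $v$ and $k>0$, and put $\alpha=c/(M(k+\|v\|))$. If $nt\le\alpha$ and $\|u\|\le k$, the $n$-th term in (5) vanishes at both $tu$ and $t(u+v)$. Hence

$$\sigma_t(v,k)\le\sup_{n>\alpha/t}\frac{\max\{p_n(ntv),\,p_n(-ntv)\}}{nt}.$$

Each number $nt>\alpha$ is an integer multiple of a number in $[\alpha,2\alpha]$. By subadditivity,

$$\sigma_t(v,k)\le\frac1\alpha\sup_{n>\alpha/t}\ \sup_{|\beta|\le2\alpha}p_n(\beta v).$$

The right side tends to $0$ as $t\downarrow0$, because $p_n\to0$ uniformly on compact sets. $\square$

**Corollary 1.** *On a Banach space, every function that is weakened differentiable at $x$ is Hadamard differentiable at $x$.*

This contains Theorems 3 and 4 of [11], which assume respectively a Lipschitz condition and finite dimension.

In a separable space limited sets are relatively compact [7], so no uniformity beyond Corollary 1 is available there. We now turn to spaces where much more is true.

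## 4 Subadditive functions on $\ell^\infty$

In this section $\bar B$ is the closed unit ball of $\ell^\infty$, whose elements are regarded as functions of $\omega\in\mathbb N$. We fix $p_n\in\mathcal S_M(\ell^\infty)$ such that

$$\limsup_{n\to\infty}p_n(u)\le L\|u\|\qquad(u\in\ell^\infty).\tag{6}$$

These hypotheses pass to subsequences. They also pass to the functions $u\mapsto p_n(su)/s$ for any fixed $s>0$.

**Theorem 4.** *If (6) holds, then $\limsup_np_n(v_n)\le L$ for every weakly Cauchy sequence $(v_n)$ in $\bar B$.*

For seminorms and $L=0$, this is the combination of the Grothendieck and Dunford–Pettis properties of $\ell^\infty$ [12]. Quantitative forms of those linear properties appear in [4] and [14]. The closest nonconvex results we know are those of Kalton [15] and Drewnowski [10] on operators into spaces that are not locally convex. The splitting and averaging in Lemma 1 below are in the spirit of [10] and of Kupka's proof [16] of Rosenthal's lemma.

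We use the following inequality twice. Let $z,z^1,\dots,z^r\in\bar B$, and suppose that at each coordinate at most one of the $z^i$ differs from $z$. Then $\|z-\frac1r\sum_iz^i\|\le2/r$, whence

$$p_n(sz)\le\sum_{i=1}^rp_n\Big(\frac srz^i\Big)+\frac{2Ms}r\qquad(s>0).\tag{7}$$

**Lemma 1.** *Let $w,z_n\in\bar B$. Suppose that $z_n=w$ outside $A_n$, where the sets $A_n\subset\mathbb N$ are pairwise disjoint. Then $\limsup_np_n(z_n)\le L$.*

*Proof.* Otherwise, after passing to a subsequence, there are $c>L$ and $r\in\mathbb N$ such that $p_n(z_n)>c+2M/r$ for all $n$. For $S\subset\mathbb N$, let $z_S\in\bar B$ equal $z_n$ on $A_n$ for each $n\in S$, and equal $w$ elsewhere. Inequality (7) gives the following statement.

(∗) If $S_1,\dots,S_r$ all contain $n$ and are otherwise pairwise disjoint, then $p_n(z_{S_i}/r)>c/r$ for some $i$.

We construct integers $n_1<n_2<\cdots$, labels $i_k\in\{1,\dots,r\}$ and infinite sets $\mathbb N=R_0\supset R_1\supset\cdots$. At step $k$ put

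$$n_k=\min R_{k-1},\qquad F_i=\{n_j\mid j<k,\ i_j=i\}.$$

Split $R_{k-1}\setminus\{n_k\}$ into disjoint infinite sets $Q_1,\dots,Q_r$. There is an $i$ such that

$$p_{n_k}\Big(\frac1rz_{F_i\cup\{n_k\}\cup T}\Big)>\frac cr\qquad\text{for every }T\subset Q_i.\tag{8}$$

Indeed, if (8) failed for each $i$ with some $T_i\subset Q_i$, the sets $F_i\cup\{n_k\}\cup T_i$ would contradict (∗). Put $i_k=i$ and $R_k=Q_i$.

Some label $i$ occurs infinitely often. Let $S=\{n_k\mid i_k=i\}$. For $n_k\in S$, the elements of $S$ below $n_k$ form the set $F_i$ of step $k$, and those above $n_k$ belong to $R_k$. By (8), $p_n(z_S/r)>c/r$ for all $n\in S$. This contradicts (6). $\square$

*Proof of Theorem 4.* Suppose that $\limsup_np_n(v_n)>c>L$, and choose $\delta>0$ with $L+M\delta<c$. Call a sequence $(z_n)$ in $\bar B$ *large* if $\limsup_np_n(sz_n)>cs$ for some $s>0$. Call a set $E\subset\mathbb N$ *essential* if there are a large sequence $(z_n)$ and $w\in\bar B$ such that

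i) $z_n=v_n$ on $E$ for all $n$;

ii) with $A_n=\{\omega\notin E\mid |z_n(\omega)-w(\omega)|>\delta\}$, each $A_m$ of sufficiently large index meets only finitely many of the sets $A_n$.

The set $\mathbb N$ is essential. We show that essential sets are nonempty, and that each contains an essential subset on which $(v_n)$ makes a further oscillation of size $\delta$.

*Step 1. The empty set is not essential.* Suppose that it is. Pass to a subsequence along which $p_n(sz_n)>cs$ and the $A_n$ are pairwise disjoint. Replacing $z_n$ by $w$ outside $A_n$ changes it by at most $\delta$ in norm. Lemma 1, applied to the functions $p_n(s\,\cdot)/s$, now gives $c\le L+M\delta$, a contradiction.

*Step 2. Let $E$ be essential and let $a\in\mathbb N$. Put*

$$\tau(\omega)=\min\{j>a\mid |v_j(\omega)-v_a(\omega)|>\delta\},$$

*with $\min\emptyset=\infty$. Then $E_k=\{\omega\in E\mid\tau(\omega)\le k\}$ is essential for some $k\in\mathbb N$.*

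Let $(z_n)$, $w$ and $A_n$ be as in the definition for $E$. For integers $k,l\ge0$, define $z_n[k,l]$ to be $v_a$ on $\{\omega\in E\mid k<\tau(\omega)\le l\}$ and $z_n$ elsewhere. Let $w'$ equal $v_a$ on $E$ and $w$ elsewhere.

Fix $k$ and a sequence of nonnegative integers $l_n\to\infty$. The vectors $z_n[k,l_n]$ agree with $v_n$ on $E_k$. For $n\ge a$, the coordinates outside $E_k$ at which $z_n[k,l_n]$ differs from $w'$ by more than $\delta$ belong to

$$A_n\cup\{\omega\in E\mid l_n<\tau(\omega)\le n\}.$$

Since $A_n\cap E=\emptyset$ and $l_n\to\infty$, condition ii) holds for $E_k$. It therefore suffices to find $k$ and $l_n\to\infty$ for which $(z_n[k,l_n])$ is large.

Suppose that there are none. Choose $s>0$ and $r\in\mathbb N$ such that

$$\limsup_np_n(sz_n)>cs+\frac{2Ms}r.\tag{9}$$

Let $l_n\to\infty$. By our supposition there are $N_1<N_2<\cdots$ such that for $n\ge N_k$ we have $l_n\ge k$ and

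$$p_n\Big(\frac srz_n[k,l_n]\Big)\le\frac{cs}r+\frac1k.$$

Put $l'_n=k$ for $N_k\le n<N_{k+1}$, and $l_n'=0$ for $n<N_1$. Then $l_n'\le l_n$, $l_n'\to\infty$, and

$$\limsup_np_n\Big(\frac srz_n[l_n',l_n]\Big)\le\frac{cs}r.$$

Start with $l_n^0=n$ and apply this construction $r$ times, obtaining $l_n^0\ge l_n^1\ge\dots\ge l_n^r$. The $r$ vectors $z_n[l_n^i,l_n^{i-1}]$ differ from $z_n$ on pairwise disjoint sets. By (7),

$$\limsup_np_n(sz_n)\le cs+\frac{2Ms}r,$$

contrary to (9). This completes Step 2.

*Step 3. Conclusion.* Apply Step 2 successively with $a=1,2,\dots$. We obtain sets $E^1\supset E^2\supset\cdots$, nonempty by Step 1, and integers $k_a$ such that

$$E^a\subset\bigcup_{a<j\le k_a}\{\omega\mid|v_j(\omega)-v_a(\omega)|>\delta\}.$$

Take an ultrafilter containing every $E^a$, and let $\xi\in(\ell^\infty)^*$ be the limit along it. The unions above are finite, so for every $a$ there is $j>a$ with $|\langle\xi,v_j-v_a\rangle|\ge\delta$. Hence $(v_n)$ is not weakly Cauchy, a contradiction. $\square$

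## 5 Differentiability in injective spaces

The space $X$ is *universally $\lambda$-separably injective* if every operator $T$ from a separable subspace of any Banach space $Z$ into $X$ extends to $Z$ with norm at most $\lambda\|T\|$. Every injective space has this property for some $\lambda$. It holds with $\lambda=1$ for $\ell^\infty(\Gamma)$, for $L^\infty(\mu)$ with $\mu$ $\sigma$-finite, and for $\ell^\infty/c_0$; see [1].

We also use Rosenthal's theorem [9]: a bounded set is weakly precompact if and only if it contains no sequence equivalent to the unit vector basis of $\ell^1$.

The following is the main result.

**Theorem 5.** *Let $X$ be universally $\lambda$-separably injective.*

*a) If $f:X\to\overline{\mathbb R}$ is any function with $L^*f^w(x)<\infty$, and $V\subset\bar B$ is weakly precompact, then*

$$\limsup_{t\downarrow0}\ \sup_{v\in V}\frac1t|\Delta f(x,v,t)|\le\lambda\,L^*f^w(x).\tag{10}$$

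*b) For a bounded set $V\subset X$, weakened differentiability implies $V$-differentiability if and only if $V$ is weakly precompact.*

*c) For a closed subspace $Y\subset X$, weakened differentiability on $X$ implies Fréchet differentiability along $Y$ if and only if $Y$ contains no isomorphic copy of $\ell^1$.*

*Proof.* a) Choose $t_n\downarrow0$ and $v_n\in V$ along which the quotients tend to the left side of (10). We may assume that $(v_n)$ is weakly Cauchy. Let $J$ embed the closed linear span of the $v_n$ isometrically in $\ell^\infty$. Extend $J^{-1}$ to an operator $T:\ell^\infty\to X$ with $\|T\|\le\lambda$.

Take $p_t$ from Proposition 1. The functions $q_n=p_{t_n}\circ T$ belong to $\mathcal S_{\lambda M}(\ell^\infty)$ and satisfy (6) with the constant $\lambda L^*f^w(x)$. Moreover,

$$\frac1{t_n}|\Delta f(x,v_n,t_n)|\le p_{t_n}(v_n)=q_n(Jv_n).$$

Theorem 4 gives (10).

b) If $V$ is weakly precompact, rescale it and apply a) to $f-\zeta$, where $\zeta$ is the weakened differential.

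If $V$ is not weakly precompact, then it is not limited [7]. We recall the argument. The set $V$ contains a sequence $(v_n)$ equivalent to the basis of $\ell^1$. By injectivity of $L^\infty[0,1]$, some operator $R:X\to L^\infty[0,1]$ sends $v_n$ to the Rademacher function $r_n$ for every $n$. The functionals $\xi_n(u)=\int r_n\,Ru$ form a weak\* null sequence, and $\xi_n(v_n)=1$. Thus $V$ is not subadditively limited, and Theorem 3 applies.

c) Apply b) to the unit ball of $Y$. $\square$

**Remark 1.** For $\lambda=1$ the constant in (10) is optimal, as linear functions show. Applying (10) to $f-\zeta$ with any $\zeta\in\partial^wf(x)$ gives

$$\limsup_{t\downarrow0}\ \sup_{v\in V}\Big|\frac1t\Delta f(x,v,t)-\langle\zeta,v\rangle\Big|\le\lambda\operatorname{diam}\partial^wf(x).$$

The aim of [11] was to recognize Fréchet differentiability from the weakened subdifferential, and this was achieved in finite dimensions. If one first passes to a larger space, it can be achieved in every space not containing $\ell^1$, and in particular in every reflexive space.

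**Theorem 6.** *Let $Y$ be a Banach space containing no isomorphic copy of $\ell^1$, regarded as a subspace of some $\ell^\infty(\Gamma)$. For $g:Y\to\mathbb R$ and $y\in Y$ the following are equivalent.*

*a) $g$ is Fréchet differentiable at $y$.*

*b) Some extension of $g$ to $\ell^\infty(\Gamma)$ is weakened differentiable at $y$.*

*If $g$ is Lipschitz, the extension in b) can be chosen Lipschitz. For every space $Y$ that contains $\ell^1$, the implication from b) to a) fails.*

*Proof.* By Theorem 5 c), b) implies a) exactly when $Y$ does not contain $\ell^1$.

Assume a). After a translation and the subtraction of a continuous affine function, extended by the Hahn–Banach theorem, we have $y=0$, $g(0)=0$ and $g(u)=o(\|u\|)$. The extension by zero is Fréchet differentiable at $0$, hence weakened differentiable there [11, Theorem 5].

If $g$ is Lipschitz, let $G$ be any Lipschitz extension, and put

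$$\psi(r)=\sup\{|g(u)|\mid u\in Y,\ \|u\|\le r\}.$$

The function $\psi$ is Lipschitz and $\psi(r)=o(r)$ as $r\downarrow0$. Therefore $z\mapsto\max\{-\psi(\|z\|),\min\{G(z),\psi(\|z\|)\}\}$ is a Lipschitz extension of $g$ that is Fréchet differentiable at $0$. $\square$

## 6 Comparison with the Clarke subdifferential

In separable spaces, and in the spaces of Section 5, the subadditively limited sets coincide with the limited sets. For the Clarke subdifferential $\partial^\circ f$, limited sets always suffice. The argument is the familiar one for convex functions.

**Proposition 2.** *If $f$ is Lipschitz near $x$ and $\partial^\circ f(x)=\{\zeta\}$, then $f$ is $V$-differentiable at $x$ for every limited set $V$.*

*Proof.* Let $t_n\downarrow0$ and $v_n\in V$. Lebourg's mean value theorem [8] gives $y_n\to x$ and $\xi_n\in\partial^\circ f(y_n)$ with $\Delta f(x,v_n,t_n)=t_n\langle\xi_n,v_n\rangle$. By upper semicontinuity of the Clarke derivative, $\xi_n\to\zeta$ in the weak\* topology. Hence $\langle\xi_n-\zeta,v_n\rangle\to0$. $\square$

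The same statement for $\partial^wf$ is false. Recall that $X$ is a *Grothendieck space* if weak\* null sequences in $X^*$ are weakly null.

**Theorem 7.** *There is a closed ideal $X$ of $\ell^\infty$ with the following properties.*

*a) $X$ is a Grothendieck space with the Dunford–Pettis property, and all its weakly precompact subsets are limited.*

*b) Some Lipschitz function on $X$ is weakened differentiable at $0$ but not $V$-differentiable there, where $V$ is the unit vector basis of an isometric copy of $c_0$.*

*In particular, a limited set need not be subadditively limited.*

We use a standard set system from the theory of pathological submeasures, which goes back to Herer and Christensen [13]. For the Grothendieck property in connection with ideals of sets, see [18]. We verify it directly for our example.

*Proof.* Let $\Omega_n$ consist of the $n$-element subsets of $\{1,\dots,2n\}$. Put $\Omega=\bigcup_n\Omega_n$ and $A_{n,i}=\{\omega\in\Omega_n\mid i\in\omega\}$. For $S\subset\Omega$ define

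$$\varphi_n(S)=\frac1n\min\Big\{|I|\ \Big|\ S\cap\Omega_n\subset\bigcup_{i\in I}A_{n,i}\Big\}.$$

The set function $\varphi_n$ is monotone and subadditive. If $|I|\le n$, some $\omega\in\Omega_n$ is disjoint from $I$. Thus

$$\varphi_n(\Omega_n)>1,\qquad\varphi_n(A_{n,i})=\frac1n,\qquad 1_{\Omega_n}=\frac1{2n}\sum_{i=1}^{2n}2\cdot1_{A_{n,i}}.\tag{11}$$

Let $\mathcal I=\{S\subset\Omega\mid\varphi_n(S)\to0\}$. Let $X$ be the closure in $\ell^\infty(\Omega)$ of the functions whose supports belong to $\mathcal I$. Then $X$ is a closed ideal. It is identified with $C_0(U)$, where $U$ is the union of the closures in $\beta\Omega$ of the members of $\mathcal I$.

b) Put

$$p_n(u)=\inf_{\varepsilon\ge0}\big(\varepsilon+\varphi_n(\{|u|>\varepsilon\})\big).$$

These functions belong to $\mathcal S_1(X)$. They tend to zero on a dense subspace of $X$, hence on all of $X$. The vectors $1_{\Omega_n}\in X$ form an isometric copy of the basis of $c_0$, and $p_n(1_{\Omega_n})=1$ by (11). Now apply Theorem 3.

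a) We use two results of Grothendieck [12]. First, a bounded set of measures in $C_0(U)^*$ is relatively weakly compact if and only if its members tend to zero uniformly along every sequence of disjoint open sets. Second, $C_0(U)$ has the Dunford–Pettis property, so weakly null sequences in its dual converge uniformly on weakly precompact sets. It therefore suffices to prove that every weak\* null sequence $(\mu_k)$ in $X^*$ is relatively weakly compact.

Suppose not. By the first result and regularity, after passing to a subsequence there are $\varepsilon>0$ and $u_k\in X$ such that $\|u_k\|\le1$, $\langle\mu_k,u_k\rangle>\varepsilon$, and the supports $S_k\subset\Omega$ of the $u_k$ are pairwise disjoint members of $\mathcal I$. Each $\Omega_n$ is finite. Passing to a further subsequence, we may thus assume that $S_k\cap\Omega_n=\emptyset$ for $n\le2^k$.

For a given $k$, only finitely many $n$ satisfy $\varphi_n(S_k)>2^{-k}$, and all of them exceed $2^k$. For each such $n$, the last identity in (11) gives an $i$ with

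$$\langle\mu_k,2u_k1_{A_{n,i}}\rangle\ge\langle\mu_k,u_k1_{\Omega_n}\rangle.$$

Replace $u_k$ on $\Omega_n$ by $2u_k1_{A_{n,i}}$. The resulting function $u_k'$ satisfies $\|u_k'\|\le2$ and $\langle\mu_k,u_k'\rangle>\varepsilon$. Its support $S_k'\subset S_k$ satisfies $\varphi_n(S_k')\le2^{-k}$ for every $n$. By dominated convergence,

$$\varphi_n\Big(\bigcup_kS_k'\Big)\le\sum_k\varphi_n(S_k')\longrightarrow0.$$

So the pointwise sum $Ta=\sum_ka_ku_k'$ defines a bounded operator $T:\ell^\infty\to X$. Apply Lemma 1 to the functions $|\mu_k\circ T|$ and the unit vectors of $\ell^\infty$, with $L=0$ and $w=0$; this case is contained in Phillips' lemma [9]. It gives $\langle\mu_k,u_k'\rangle\to0$, a contradiction. $\square$

## 7 Final remarks

Ginchev [11] asks whether a Lipschitz function that is Hadamard differentiable must be weakened differentiable. A standard kind of example (compare [6], [17]) shows that the answer is negative in every infinite-dimensional space. Take unit vectors $e_n$ at mutual distances at least $1$, put $t_n=4^{-n}$, and let

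$$f(y)=\sup_n\big(t_n/4-\|y-t_ne_n\|\big)_+.$$

The ray through a unit vector $v$ meets the ball $t_n(e_n+B/4)$ only if $\|v-e_n\|<1/2$, hence for at most one $n$. So the Lipschitz function $f$ has Hadamard differential $0$ at $0$. The choice $t=t_n/4$, $y=t_ne_n-tv$ in (1) gives $f^w(0,v)\ge1$.

Theorem 2 shows that the continuity assumptions in the mean value theorem and the second chain rule of [11] (Propositions 8 and 10) are redundant at the points where they are used.

The differentiability results also apply to a map $F$ from $X$ into a normed space. Suppose that $T$ is a bounded linear operator and that, for all $v$ and $k$,

$$\sup_{y\in x+ktB}\|F(y+tv)-F(y)-tTv\|=o(t).$$

Then $y\mapsto\|F(y)-F(x)-T(y-x)\|$ has weakened differential $0$ at $x$, and Theorems 2, 3 and 5 can be applied to it.

We do not know whether limited sets are subadditively limited in every von Neumann algebra, or more generally in every dual Banach space.

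## References

[1] A. Avilés, F. Cabello Sánchez, J. M. F. Castillo, M. González, Y. Moreno: *Separably injective Banach spaces*. Lecture Notes in Math. 2132, Springer, 2016.

[2] M. Bachir: *Limited operators and differentiability*. arXiv:1602.04173.

[3] M. Bachir, G. Flores, S. Tapia-García: *Compact and limited operators*. arXiv:1910.07362.

[4] H. Bendová: *Quantitative Grothendieck property*. J. Math. Anal. Appl. 412 (2014), 1097–1104.

[5] J. M. Borwein, M. Fabian: *On convex functions having points of Gâteaux differentiability which are not points of Fréchet differentiability*. Canad. J. Math. 45 (1993), 1121–1134.

[6] J. M. Borwein, M. Fabian, J. Vanderwerff: *Locally Lipschitz functions and bornological derivatives*. arXiv:math/9302211.

[7] J. Bourgain, J. Diestel: *Limited operators and strict cosingularity*. Math. Nachr. 119 (1984), 55–58.

[8] F. H. Clarke: *Optimization and nonsmooth analysis*. SIAM, Philadelphia, 1990.

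[9] J. Diestel: *Sequences and series in Banach spaces*. Springer, New York, 1984.

[10] L. Drewnowski: *An extension of a theorem of Rosenthal on operators acting from $l_\infty(\Gamma)$*. Studia Math. 57 (1976), 209–215.

[11] I. Ginchev: *Weakened subdifferentials and Fréchet differentiability of real functions*. Working paper 2008/3, Facoltà di Economia, Università dell'Insubria, Varese, 2008.

[12] A. Grothendieck: *Sur les applications linéaires faiblement compactes d'espaces du type $C(K)$*. Canad. J. Math. 5 (1953), 129–173.

[13] W. Herer, J. P. R. Christensen: *On the existence of pathological submeasures and the construction of exotic topological groups*. Math. Ann. 213 (1975), 203–210.

[14] M. Kačena, O. F. K. Kalenda, J. Spurný: *Quantitative Dunford–Pettis property*. Adv. Math. 234 (2013), 488–527.

[15] N. J. Kalton: *Exhaustive operators and vector measures*. Proc. Edinburgh Math. Soc. 19 (1975), 291–300.

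[16] J. Kupka: *A short proof and generalization of a measure theoretic disjointization lemma*. Proc. Amer. Math. Soc. 45 (1974), 70–72.

[17] J. Lindenstrauss, D. Preiss: *On Fréchet differentiability of Lipschitz maps between Banach spaces*. Ann. of Math. 157 (2003), 257–288.

[18] D. Sobota, T. Żuchowski: *The Nikodym and Grothendieck properties of Boolean algebras and rings related to ideals*. arXiv:2510.19744.
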